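# On a short proof of the superlinear convergence of the SCD semismooth\* Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theorem for the SCD (subspace containing derivative) semismooth\* Newton method is proved directly from the definitions, under its original assumptions and for both forms of the Newton step. The proof consists of one compactness argument and the observation that a Newton step does not change the distance of the error from the selected subspace. It needs no matrix estimates and no regularity modulus.

**Keywords.** Newton method, semismoothness\*, subspace containing derivative, superlinear convergence, transversality.

**AMS Subject classification.** 65K10, 65K15, 90C33.

## 1 Introduction

Let $\bar x$ be a solution of the inclusion
$$0\in F(x),\tag{1}$$
where $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is a set-valued mapping. The semismooth\* Newton method of Gfrerer and Outrata [5] approximates $\bar x$ by moving from the current iterate to a point of the graph of $F$ and then solving a linear system. In the SCD variant [6], this system is determined by an $n$-dimensional subspace of $\mathbb R^{2n}$. Gfrerer, Mandlmayr, Outrata and Valdman [4] apply that variant to contact problems with Coulomb friction. Their convergence theorem [4, Theorem 4.4], which goes back to [6, Corollary 5.6] and [7, Theorem 4.4], asserts local superlinear convergence when $F$ is SCD semismooth\* at $(\bar x,0)$ and SCD regular around this point.

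The established proof has four stages.

1. A regular subspace $L$ and its adjoint are represented by a matrix $C_L$ and its transpose [6, Proposition 4.2].
2. A modulus of regularity is expressed through the norms $\|C_L\|$ and shown to be finite and upper semicontinuous [6, Lemma 4.7, Proposition 4.8].
3. The Newton error is bounded by a matrix estimate with the factor $\sqrt{n(1+\|C_L\|^2)}$ [6, Proposition 5.3].
4. These facts are combined into an estimate for one iteration [7, Proposition 4.3].

The later account [3, Section 2] follows the same route, and we know of no shorter one for the full theorem. Chen, Sun and Zhang [2] identify two particular implementations with G-semismooth Newton methods. For the coderivative version of the method, Benko and Mehlitz [1] weaken the regularity assumption, and Roubal [11] gives a semilocal analysis in which semismoothness\* again enters through a matrix estimate.

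Our proof works with the subspaces themselves. Put $\bar z=(\bar x,0)$. A Newton step moves from a point $\hat z$ of the graph, parallel to a subspace $L$, to a point $(x^+,0)$. The errors before and after the step therefore have the same distance from $L$, and
$$\|x^+-\bar x\|\le\kappa\operatorname{dist}\big((x^+,0)-\bar z,L\big)=\kappa\operatorname{dist}(\hat z-\bar z,L)\le\kappa\varepsilon\|\hat z-\bar z\|.\tag{2}$$
The first inequality follows from SCD regularity by compactness. The last one is the semismooth\* inequality for a single test vector.

The ingredients have precedents. Lewis and Wylie [9] view the Newton step as such an intersection when the graph is a $C^2$ manifold, and analyze it with the inverse and implicit function theorems. The description of SCD semismoothness\* by distances is recorded by Gfrerer [3, Proposition 2.12], although the convergence argument following it uses the matrix estimate instead. Extending regularity to nearby points by compactness is standard, cf. [10, 6]. Our contribution is to join these ingredients through the equality in (2), which makes the matrices $C_L$, the modulus and the matrix estimate unnecessary. No result of the cited papers is used in the proofs.

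Section 2 collects the required linear algebra. Section 3 introduces SCD mappings and contains the compactness argument. The theorem is proved in Section 4, and Section 5 lists three by-products.

All vector norms are Euclidean, and matrices carry the induced norm. We write $\mathcal B_r(z)$ for the closed ball with center $z$ and radius $r$, $P_L$ for the orthogonal projection onto a subspace $L$, and $\operatorname{gph}F:=\{(x,y)\mid y\in F(x)\}$. For $n\times n$ matrices $A,B$ we put $\operatorname{rge}(A,B):=\{(Ap,Bp)\mid p\in\mathbb R^n\}$. Finally, $X:=\mathbb R^n\times\{0\}\subset\mathbb R^{2n}$.

## 2 Preliminaries

The *tangent cone* $T_\Omega(z)$ to a set $\Omega$ at $z\in\Omega$ consists of all limits of sequences $(z_j-z)/t_j$ with $z_j\in\Omega$ and $t_j\downarrow0$.

Let $\mathcal Z_n$ be the set of $n$-dimensional subspaces of $\mathbb R^{2n}$, with the metric $\|P_{L_1}-P_{L_2}\|$. It is compact, because the corresponding projections form the closed and bounded set $\{P\mid P=P^T=P^2,\ \operatorname{tr}P=n\}$. The function $\operatorname{dist}(w,L)=\|w-P_Lw\|$ is continuous in $(w,L)$.

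**Definition 2.1.** Let $L\in\mathcal Z_n$ and let $J$ be the orthogonal map $J(u,v):=(-v,u)$. The *adjoint* of $L$ is $L^*:=JL^\perp$, that is,
$$(y^*,x^*)\in L^*\iff(x^*,-y^*)\in L^\perp.\tag{3}$$
The subspace $L$ is *regular* if $L\cap X=\{0\}$.

Since $P_{L^*}=J(I-P_L)J^T$ and $J^2=-I$, the map $L\mapsto L^*$ is an isometry of $\mathcal Z_n$ with $(L^*)^*=L$. Moreover, $L$ is regular if and only if $L^*$ is. Indeed, $\dim L=\dim X=n$ and $JX^\perp=X$, so
$$L\cap X=\{0\}\iff L+X=\mathbb R^{2n}\iff L^\perp\cap X^\perp=\{0\}\iff L^*\cap X=\{0\}.\tag{4}$$

## 3 On SCD regular mappings

The following notions were introduced in [6].

**Definition 3.1.** Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and $z\in\operatorname{gph}F$.

1. $\mathcal SF(z)$ is the set of all $L\in\mathcal Z_n$ for which $(z,L)$ lies in the closure, in $\mathbb R^{2n}\times\mathcal Z_n$, of
$$\big\{\big(z',T_{\operatorname{gph}F}(z')\big)\ \big|\ z'\in\operatorname{gph}F,\ T_{\operatorname{gph}F}(z')\in\mathcal Z_n\big\}.$$
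Further, $\mathcal S^*F(z):=\{L^*\mid L\in\mathcal SF(z)\}$.
2. $F$ has the *SCD property around* $z$ if $\mathcal S^*F(z')\ne\emptyset$ for all $z'\in\operatorname{gph}F$ in some neighborhood of $z$.
3. $F$ is *SCD regular around* $z$ if it has the SCD property around $z$ and every element of $\mathcal S^*F(z)$ is regular.

In [4], $\mathcal S^*F$ is defined by taking adjoints before passing to the limit. This gives the same set, because $L\mapsto L^*$ is a bijective isometry.

**Lemma 3.2.** *Let $F$ be SCD regular around $\bar z\in\operatorname{gph}F$. Then there are $\kappa,\rho>0$ such that, for every $z\in\operatorname{gph}F\cap\mathcal B_\rho(\bar z)$, the set $\mathcal SF(z)$ is nonempty and*
$$\|w\|\le\kappa\operatorname{dist}(w,L)\qquad\text{for all }w\in X,\ L\in\mathcal SF(z).\tag{5}$$
*In particular, all elements of $\mathcal SF(z)$ and $\mathcal S^*F(z)$ are regular.*

*Proof.* Nonemptiness for small $\rho$ is part of the assumption. Suppose that (5) fails for $\kappa=j$, $\rho=1/j$ and every $j\in\mathbb N$. Then there are $z_j\to\bar z$ in $\operatorname{gph}F$, subspaces $L_j\in\mathcal SF(z_j)$ and unit vectors $w_j\in X$ with $\operatorname{dist}(w_j,L_j)<1/j$. Along a subsequence, $L_j\to L$ and $w_j\to w$, where $w$ is a unit vector in $L\cap X$. Since $\mathcal SF$ is defined by a closure, $L\in\mathcal SF(\bar z)$. By (4), the subspace $L^*\in\mathcal S^*F(\bar z)$ is not regular, a contradiction.

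The last assertion follows from (5), applied to $w\in L\cap X$, and from (4). ∎

## 4 On the convergence of the SCD semismooth\* Newton method

From now on, $\bar z:=(\bar x,0)\in\operatorname{gph}F$.

**Definition 4.1.** $F$ is *SCD semismooth\** at $\bar z$ if it has the SCD property around $\bar z$ and each $\varepsilon>0$ admits a $\delta(\varepsilon)>0$ such that
$$|\langle x^*,x-\bar x\rangle-\langle y^*,y\rangle|\le\varepsilon\|z-\bar z\|\,\|(x^*,y^*)\|\tag{6}$$
whenever $z=(x,y)\in\operatorname{gph}F\cap\mathcal B_{\delta(\varepsilon)}(\bar z)$ and $(y^*,x^*)$ belongs to an element of $\mathcal S^*F(z)$.

The next statement makes (2) precise.

**Proposition 4.2.** *Let $F$ be SCD semismooth\* at $\bar z$ and SCD regular around $\bar z$. Take $\kappa,\rho$ from Lemma 3.2 and let $\varepsilon>0$. If $\hat z\in\operatorname{gph}F$, $\|\hat z-\bar z\|\le\min\{\rho,\delta(\varepsilon)\}$, $L\in\mathcal SF(\hat z)$ and*
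$$(x^+,0)-\hat z\in L,\tag{7}$$
*then $\|x^+-\bar x\|\le\kappa\varepsilon\|\hat z-\bar z\|$.*

*Proof.* Write $w:=P_{L^\perp}(\hat z-\bar z)$ as $(x^*,-y^*)$. Then $(y^*,x^*)\in L^*$ by (3), and (6) gives $\|w\|^2=\langle w,\hat z-\bar z\rangle\le\varepsilon\|\hat z-\bar z\|\,\|w\|$. Hence
$$\operatorname{dist}(\hat z-\bar z,L)=\|w\|\le\varepsilon\|\hat z-\bar z\|.\tag{8}$$
By (7), the vector $(x^+-\bar x,0)\in X$ differs from $\hat z-\bar z$ by an element of $L$. Thus (5) yields
$$\|x^+-\bar x\|\le\kappa\operatorname{dist}\big((x^+-\bar x,0),L\big)=\kappa\operatorname{dist}(\hat z-\bar z,L)\le\kappa\varepsilon\|\hat z-\bar z\|.\qquad∎$$

We now state the method of [4, Algorithm 1], which depends on a parameter $\eta>0$.

**Algorithm 1** (SCD semismooth\* Newton method).

1. Pick $x^{(0)}$ and put $k:=0$.
2. Stop if $0\in F(x^{(k)})$.
3. **Approximation step.** Find $\hat z^{(k)}=(\hat x^{(k)},\hat y^{(k)})\in\operatorname{gph}F$ such that $\mathcal S^*F(\hat z^{(k)})$ contains a regular subspace and
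$$\|\hat z^{(k)}-\bar z\|\le\eta\|x^{(k)}-\bar x\|.\tag{9}$$
4. **Newton step.** Put $x^{(k+1)}:=\hat x^{(k)}+\Delta x$, where $\Delta x$ is obtained from $n\times n$ matrices $A,B$ in one of two ways.
   - a) Choose a regular subspace $\operatorname{rge}(B^T,A^T)\in\mathcal S^*F(\hat z^{(k)})$ and solve $A\Delta x=-B\hat y^{(k)}$.
   - b) Choose a regular subspace $\operatorname{rge}(A,B)\in\mathcal SF(\hat z^{(k)})$, solve $Bp=-\hat y^{(k)}$ and put $\Delta x:=Ap$.
5. Increase $k$ by one and return to Step 2.

**Theorem 4.3** ([4, Theorem 4.4]). *Let $F$ be SCD semismooth\* at $(\bar x,0)\in\operatorname{gph}F$ and SCD regular around $(\bar x,0)$, and let $\eta>0$. Then $\bar x$ has a neighborhood $U$ such that, for each $x^{(0)}\in U$, Algorithm 1 is well defined and either terminates at a solution of (1) or generates a sequence converging superlinearly to $\bar x$. This holds for every choice of $\hat z^{(k)}\in\operatorname{gph}F$ satisfying (9), and for every choice of a subspace from $\mathcal S^*F(\hat z^{(k)})$ in Step 4a) or from $\mathcal SF(\hat z^{(k)})$ in Step 4b).*

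*Proof.* Take $\kappa,\rho$ from Lemma 3.2. For $q>0$ put
$$r(q):=\eta^{-1}\min\big\{\rho,\ \delta\big(q/(\kappa\eta)\big)\big\},$$
and suppose that $\|x^{(k)}-\bar x\|\le r(q)$. Points of the graph satisfying (9) exist, since $\bar z$ is one. Let $\hat z=(\hat x,\hat y)$ be any of them. Then $\|\hat z-\bar z\|\le\eta\, r(q)\le\rho$. By Lemma 3.2, the sets $\mathcal SF(\hat z)$ and $\mathcal S^*F(\hat z)$ are nonempty and consist of regular subspaces. Hence all the choices named in the theorem are admissible.

We check that both forms of the Newton step have a unique result, which satisfies (7).

- In case b), let $L=\operatorname{rge}(A,B)$. If $Bp=0$, then $Ap=0$ by regularity, and so $p=0$ because $\dim L=n$. Thus $B$ is nonsingular. The solution of $Bp=-\hat y$ gives $(\Delta x,-\hat y)=(Ap,Bp)\in L$.
- In case a), let $L^*=\operatorname{rge}(B^T,A^T)$ with $L\in\mathcal SF(\hat z)$. The same argument shows that $A^T$ is nonsingular. By (3), $L^\perp=\operatorname{rge}(A^T,-B^T)$, so $L=\{(u,v)\mid Au=Bv\}$. The equation $A\Delta x=-B\hat y$ therefore says that $(\Delta x,-\hat y)\in L$.

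In both cases $(x^{(k+1)},0)-\hat z=(\Delta x,-\hat y)\in L$. Proposition 4.2 with $\varepsilon=q/(\kappa\eta)$, together with (9), now shows that
$$\|x^{(k)}-\bar x\|\le r(q)\quad\Longrightarrow\quad\|x^{(k+1)}-\bar x\|\le q\,\|x^{(k)}-\bar x\|.\tag{10}$$

Let $U:=\mathcal B_{r(1/2)}(\bar x)$ and $x^{(0)}\in U$. By induction, every iteration is well defined, stays in $U$ and at least halves the error. If the algorithm stops, it does so at a solution. Otherwise $x^{(k)}\ne\bar x$ for all $k$, and $x^{(k)}\to\bar x$. For each $q>0$ the premise of (10) then holds for all large $k$. Hence $\|x^{(k+1)}-\bar x\|/\|x^{(k)}-\bar x\|\to0$. ∎

## 5 On some consequences of the proof

The equality in (2) also bounds the Newton error from below. This gives a converse to Proposition 4.2, analogous to the necessity results for Newton's method for nonsmooth equations in [8, Chapter 10].

**Corollary 5.1.** *Let $F$ be SCD regular around $\bar z$ and take $\kappa,\rho$ from Lemma 3.2. For $\hat z\in\operatorname{gph}F\cap\mathcal B_\rho(\bar z)$ and $L\in\mathcal SF(\hat z)$, relation (7) has a unique solution $x^+$, and*
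$$\operatorname{dist}(\hat z-\bar z,L)\le\|x^+-\bar x\|\le\kappa\operatorname{dist}(\hat z-\bar z,L).\tag{11}$$
*Moreover, $F$ is SCD semismooth\* at $\bar z$ if and only if $\|x^+-\bar x\|=o(\|\hat z-\bar z\|)$ as $\hat z\to\bar z$ in $\operatorname{gph}F$, uniformly in $L\in\mathcal SF(\hat z)$.*

*Proof.* Existence and uniqueness follow from $\mathbb R^{2n}=L\oplus X$. By (7) we have $\operatorname{dist}(\hat z-\bar z,L)=\operatorname{dist}((x^+-\bar x,0),L)$, so (11) follows from $0\in L$ and (5).

The "only if" part is Proposition 4.2. Conversely, let $\hat z=(\hat x,\hat y)$ and $(y^*,x^*)\in L^*$. By (3) and (7),
$$|\langle x^*,\hat x-\bar x\rangle-\langle y^*,\hat y\rangle|=|\langle x^*,x^+-\bar x\rangle|\le\|(x^*,y^*)\|\,\|x^+-\bar x\|,$$
which gives (6) for $\hat z$ close to $\bar z$. ∎

**Remark 5.2.** The factor $\sqrt n$ in [6, Proposition 5.3] and [4, Proposition 4.2] can be omitted. If $L^*=\operatorname{rge}(C,I)$, then by (3) the subspace $L$ is the kernel of the map $M(u,v):=u-C^Tv$, and $\|M\|^2=\|I+C^TC\|=1+\|C\|^2$. Therefore
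$$\|\hat x-C^T\hat y-\bar x\|=\|M(\hat z-\bar z)\|\le\sqrt{1+\|C\|^2}\,\operatorname{dist}(\hat z-\bar z,L).$$
It remains to apply (8), whose proof used only (6).

**Remark 5.3.** In the experiments of [4] the linear systems are solved only approximately. For subdifferential mappings, inexact steps are analyzed in [3, Section 5]. In the setting of Theorem 4.3, suppose that Step 4 returns any point with
$$\operatorname{dist}\big((x^{(k+1)},0)-\hat z^{(k)},L\big)\le\tau_k\|\hat y^{(k)}\|\quad\text{for some }L\in\mathcal SF(\hat z^{(k)}).$$
Replace the equality in (2) by the triangle inequality and use $\|\hat y^{(k)}\|\le\|\hat z^{(k)}-\bar z\|$. This gives
$$\|x^{(k+1)}-\bar x\|\le\kappa\eta(\varepsilon+\tau_k)\|x^{(k)}-\bar x\|$$
whenever $\eta\|x^{(k)}-\bar x\|\le\min\{\rho,\delta(\varepsilon)\}$. The last paragraph of the proof of Theorem 4.3 then yields local linear convergence if $\sup_k\tau_k<1/(\kappa\eta)$. The convergence is superlinear if, in addition, $\tau_k\to0$.

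## 6 Conclusion

Under SCD regularity, the error after a Newton step is comparable to the distance of $\hat z-\bar z$ from the selected subspace. SCD semismoothness\* says precisely that this distance is $o(\|\hat z-\bar z\|)$. These two facts prove the convergence theorem in full, and they show that its semismoothness assumption is necessary for a superlinear one-step estimate that is uniform over all admissible choices.

## References

[1] M. Benko, P. Mehlitz, Isolated calmness of perturbation mappings and superlinear convergence of Newton-type methods, *J. Optim. Theory Appl.* (2024).

[2] L. Chen, D. Sun, W. Zhang, Two typical implementable semismooth\* Newton methods for generalized equations are G-semismooth Newton methods, *Math. Oper. Res.* (2025), doi:10.1287/moor.2024.0617.

[3] H. Gfrerer, On a globally convergent semismooth\* Newton method in nonsmooth nonconvex optimization, arXiv:2403.10142.

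[4] H. Gfrerer, M. Mandlmayr, J. V. Outrata, J. Valdman, On the SCD semismooth\* Newton method for generalized equations with application to a class of static contact problems with Coulomb friction, *Comput. Optim. Appl.* 86 (2023), 1159–1191; arXiv:2205.15129.

[5] H. Gfrerer, J. V. Outrata, On a semismooth\* Newton method for solving generalized equations, *SIAM J. Optim.* 31 (2021), 489–517.

[6] H. Gfrerer, J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, *J. Math. Anal. Appl.* 508 (2022); arXiv:2106.00519.

[7] H. Gfrerer, J. V. Outrata, J. Valdman, On the application of the SCD semismooth\* Newton method to variational inequalities of the second kind, *Set-Valued Var. Anal.* 30 (2022); arXiv:2112.08080.

[8] D. Klatte, B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

[9] A. S. Lewis, C. Wylie, Active-set Newton methods and partial smoothness, *Math. Oper. Res.* 46 (2021); arXiv:1902.00724.

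[10] L. Qi, J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993), 353–367.

[11] T. Roubal, On semilocal convergence of a semismooth\* Newton method, arXiv:2611.32177 (2026).

Statement numbers refer to the arXiv versions where these are listed.
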